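# Sharp Query Exponents for Black-Box Flexibility Tests with Matérn Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexibility test asks whether every value of $d_1$ uncertain parameters admits a choice of $d_2$ controls satisfying $q$ constraints. Kudva, Tang and Paulson proved that their BoFlex algorithm decides this from finitely many noisy queries when the information gain grows slowly. For Matérn-$\nu$ kernels in dimension $d=d_1+d_2$, their condition needs $\nu>d/2$. We give an algorithm that terminates correctly for every $\nu>1$. At margin $\eta$, it uses polynomially fewer queries than the $\eta^{-2-d/\nu}$ supplied by the best information-gain bounds. For $q>d_2$ and $d\ge 2\nu d_2$, we prove that the optimal number of queries is

$$\eta^{-2-(d_1+\ell_*)/\nu+o(1)},\qquad \ell_*=\frac{d_2(\nu-1)}{s-\frac{d_2-1}{2s-3}},\qquad s=\nu+\frac d2 .$$

The term $\ell_*$ measures how steep the constraints can force a recourse policy to be. In all other dimensions with $q>d_2$, our upper and lower exponents differ by at most $d_2/s^2$.

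**Key words:** Flexibility analysis, Kernel bandits, Minimax lower bounds, Tame geometry

## 1. Introduction

A process design is useful only if its controls can compensate for the disturbances that it will meet. Halemane and Grossmann [2] expressed this requirement as a max-min-max problem. When the constraints come from an expensive simulator, the main cost of solving that problem is the number of simulator calls.

Kudva, Tang and Paulson [1] introduced BoFlex for this setting, building on the alternating confidence bounds of [4]. They bound its query count through the maximum information gain $\gamma_T$, prove termination when $\gamma_T=o(\sqrt T)$, and ask for algorithm-independent lower bounds. Maximum variance sampling [5, 6] gives a better rate by learning the constraints uniformly. For single-level optimization, rates of this kind are optimal up to logarithms [7, 8]. We know of no better published bound for the flexibility test.

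In this paper, we improve both rates and prove lower bounds. Our exponent is the maximum of three terms. Two describe the search for a feasible control, at one parameter value or at all of them. These rest on the fact that a Sobolev norm must be shared among disjoint regions, an idea going back to Birman and Solomjak [10]. Hu and Simchi-Levi [9] use that idea, and two analogous hard instances, in reinforcement learning.

The third term is our main contribution. It is the cost of *verifying* a recourse policy, and it dominates when the uncertain parameters sufficiently outnumber the controls. We bound it above by local polynomial approximation, in the spirit of Yomdin's quantitative Sard theorem [11]. We bound it below with a staircase modeled on Whitney's example [12].

Section 2 states the problem and Section 3 collects background. Section 4 presents the algorithm and the results, Section 5 gives examples, and Section 6 concludes. All proofs are in Section 7.

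## 2. Problem Formulation

Let $\Theta=[0,1]^{d_1}$, $\mathcal Z=[0,1]^{d_2}$ and $\mathcal X=\Theta\times\mathcal Z$, with $d_1,d_2\ge1$. For $f=(f_1,\dots,f_q):\mathcal X\to\mathbb R^q$, put

$$\phi_f=\max_j f_j,\qquad \psi_f(\theta)=\min_{z\in\mathcal Z}\phi_f(\theta,z),\qquad \chi=\max_{\theta\in\Theta}\psi_f(\theta).$$

The test is passed if $\chi\le0$ and failed otherwise. A query at $x=(\theta,z)$ returns a noisy value of the vector $f(x)$.

**Assumption 1.** For known $\nu>1$ and $B>0$, the map $f$ lies in the ball $\mathcal F$ of radius $B$ in $H^s(\mathcal X)^q$, where $s=\nu+d/2$.

**Assumption 2.** Given the past, each coordinate of the noise is $R$-sub-Gaussian, for a known $R\ge0$.

Up to equivalence of norms, $H^s(\mathcal X)^q$ is the reproducing kernel Hilbert space of $q$ independent Matérn-$\nu$ outputs [18]. By the trace theorem, it is also that of the Matérn kernel on $(\theta,z,j)$ used in [1].

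Distances and $|\cdot|$ refer to the maximum norm. An *$r$-cube* is a closed dyadic cube of side $r$ in $\mathcal X$, and an *$r$-cell* is one in $\Theta$ or $\mathcal Z$. We write $\mathcal N(S,\rho)$ for the least number of closed balls of radius $\rho$ covering $S$. Constants in $\lesssim$ may depend on $\nu,d_1,d_2,q,B$ and on the exponent slack $\xi$ below.

## 3. Background

### 3.1. Existing Rates

For Matérn kernels, $\gamma_T\asymp T^{d/(2\nu+d)}$ (see [8]). Theorem 1 of [1] then gives a gap of $\epsilon$ after $O(\epsilon^{-2(2\nu+d)/(2\nu-d)})$ queries, provided $\nu>d/2$. Uniform learning [5] takes $\tilde O(\epsilon^{-2-d/\nu})$ queries. It determines $\chi$ to accuracy $\epsilon$ because $\chi$ is 1-Lipschitz in the supremum norm.

### 3.2. Local Polynomial Approximation

Let $|u|_{H^s(Q)}$ be the top-order Sobolev–Slobodeckij seminorm. Its square is superadditive over non-overlapping cubes. On a cube $Q$ of side $r$, the Bramble–Hilbert lemma [13] and the embedding $H^s\subset C^1$ give a polynomial map $P$ of degree less than $s$ with

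$$\sup_Q|u-P|+r\operatorname{Lip}_Q(u-P)\lesssim r^\nu|u|_{H^s(Q)}.\tag{1}$$

Let $X_Q$ be a regular grid of $\lceil s\rceil^d$ points in $Q$. Such polynomials are determined by their values on $X_Q$, so for some constant $C_1$,

$$\sup_Q|u|\le C_1\Big(\max_{X_Q}|u|+r^\nu|u|_{H^s(Q)}\Big).\tag{2}$$

### 3.3. Tame Sets

A set is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Semialgebraic sets are tame. We use three published facts, each of which holds uniformly over a definable family.

- **(T1)** [14] A tame set has boundedly many components, and each of its coordinate projections has a tame section. Tame injections preserve dimension. In $\mathbb R^k$, boundaries of tame sets and tame sets with empty interior have dimension less than $k$.
- **(T2)** [15] In a semialgebraic family of bounded sets, the volume is a tame function of the parameters.
- **(T3)** [16] A tame subset of $(0,1)^N$ is the union of the images of boundedly many $C^1$ maps $\Psi$ with bounded derivatives. The domain of each $\Psi$ is a product of $N$ factors equal to $(0,1)$ or $\{0\}$. The $i$th coordinate of $\Psi$ depends only on the first $i$ variables.

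Every tame set below belongs to a fixed definable family, whose parameters are polynomial coefficients, positions and scales.

## 4. Flexibility Tests by Recourse Covers (CoverFlex)

### 4.1. Recourse Covers

Given $g\in\mathcal F$, a family of cubes *serves $\theta$ at level $c$* if one of its cubes contains a point $(\theta,z)$ with $\phi_g(\theta,z)\le c$.

By (2), a bounded number of accurate values determines $f$ on an $h$-cube up to $O(h^\nu)$. A family of $h$-cubes serving all of $\Theta$ therefore certifies flexibility. A policy $z(\theta)$ with bounded slope needs about $h^{-d_1}$ cubes, but the constraints may admit only steep policies. To describe the excess, define

$$\bar\ell=\frac{d_2(\nu-1)}{s-1},\qquad \ell_*=\frac{d_2(\nu-1)}{s-\frac{d_2-1}{2s-3}}\le\bar\ell,\qquad \ell=\begin{cases}\ell_*&\text{if }d\ge2\nu d_2,\\ \bar\ell&\text{otherwise.}\end{cases}$$

### 4.2. The Algorithm

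The subroutine below takes a threshold $c$ and a tolerance $\epsilon$. Put $\epsilon'=\epsilon/(4C_1)$, and let $h\le1$ be the largest power of two with $4C_1Bh^\nu\le\epsilon$.

To *probe* a cube $Q$ is to estimate $f$ at every point of $X_Q$. The $k$th estimate of the whole run averages $1+\lceil 2(R/\epsilon')^2\ln(4qk^2/\delta)\rceil$ fresh queries. A *fit* is any $g\in\mathcal F$ within $\epsilon'$ of all estimates made so far in the current call. If there is none, use $g=0$.

> **Compare$(c,\epsilon)$.** Set $\mathcal A=\{\Theta\}$. For $r=1,\frac12,\dots,h$:
>
> 1. Probe every $r$-cube in $C\times\mathcal Z$ for each $C\in\mathcal A$. Choose a fit $g$.
> 2. If at least $(r/h)^{2\nu}$ cells $C\in\mathcal A$ have $\max_C\psi_g>c$, return *high*.
> 3. Take a smallest family $\mathcal C$ of $h$-cubes that, for $g$, serves all of $\{\psi_g\le c\}$ at level $c+\epsilon$. Probe its cubes and choose a new fit $g'$.
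> 4. Delete from $\mathcal A$ each cell that $\mathcal C$ serves entirely at level $c+3\epsilon$ for $g'$.
> 5. If $\mathcal A$ is empty, return *low*. Otherwise replace its cells by their dyadic children.
>
> **CoverFlex.** Start with a fixed interval $[\chi^L,\chi^U]$ containing $\chi$ for all $f\in\mathcal F$. Repeat:
>
> 1. Let $c$ be the midpoint and $\epsilon=(\chi^U-\chi^L)/16$. Call Compare$(c,\epsilon)$.
> 2. On *high*, set $\chi^L=c-4\epsilon$. On *low*, set $\chi^U=c+4\epsilon$.
> 3. Declare the test passed if $\chi^U\le0$, and failed if $\chi^L>0$.

The loop may be continued after a declaration to narrow the interval.

### 4.3. Theoretical Results

The central estimate bounds the size of the family in Step 3 of Compare.

**Lemma 1.** *For each $\xi>0$ there is $C_\xi$ with the following property. For all $g\in\mathcal F$, $c\in\mathbb R$ and dyadic $h\le1$, some family of at most $C_\xi h^{-d_1-\ell-\xi}$ $h$-cubes serves all of $\{\psi_g\le c\}$ at level $c+C_\xi h^\nu$.*

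Our rates are expressed through

$$\kappa(t)=\max\Big\{\frac{d_2}{\nu},\ \frac{2d}{2\nu+d_1},\ \frac{d_1+t}{\nu}\Big\}.\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\xi>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the interval of CoverFlex always contains $\chi$ and, for every $\eta\in(0,1)$, has length less than $\eta$ after*

$$T\lesssim\Big(1+\frac{R^2}{\eta^2}\ln\frac2\delta\Big)\,\eta^{-\kappa(\ell)-\xi}$$

*queries. If $|\chi|\ge\eta$, the correct answer has been declared by then.*

The algorithm does not need to know the margin. Since $\bar\ell<d_2$, we always have $\kappa(\ell)<d/\nu$. Theorem 1 thus improves both rates of Section 3.1 by a power of $\eta$.

For the converse, let the noise coordinates be independent $N(0,R^2)$ variables. Consider all adaptive randomized algorithms that are correct with probability at least $3/4$ on every $f\in\mathcal F$ with $|\chi|\ge\eta$. Let $T^*(\eta)$ be the infimum of their worst-case expected query counts on this class.

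**Theorem 2.** *Let $q>d_2$ and $\xi>0$. For all sufficiently small $\eta$,*

$$T^*(\eta)\gtrsim(1+R^2\eta^{-2})\,\eta^{-\kappa(\ell_*)+\xi}.$$

*For every $q\ge1$, the same holds with the third entry of (3) omitted.*

**Corollary 1.** *As $\eta\to0$:*

*(a) If $q>d_2$ and $d\ge2\nu d_2$, then $T^*(\eta)=(1+R^2\eta^{-2})\,\eta^{-(d_1+\ell_*)/\nu+o(1)}$.*

*(b) If $2\nu(d_2-d_1)\ge d_1(d_1-2)$ or $2(\nu-1)d_1\le d_2^2-d_1^2$, then $T^*(\eta)=(1+R^2\eta^{-2})\,\eta^{-\kappa(\ell_*)+o(1)}$ for every $q$.*

*(c) Whenever $q>d_2$, the exponents in Theorems 1 and 2 satisfy $0\le\kappa(\ell)-\kappa(\ell_*)\le d_2/s^2$.*

## 5. Examples

The table lists exponents of $1/\eta$ for $R>0$ and $q>d_2$. Every entry in the last column is optimal by Corollary 1.

| $\nu$ | $(d_1,d_2)$ | BoFlex bound | Uniform learning | CoverFlex |
|---|---|---|---|---|
| 3/2 | (1, 1) | 10 | 3.33 | 3 |
| 3/2 | (4, 1) | none | 5.33 | 4.75 |
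| 3/2 | (4, 2) | none | 6 | 4.82 |
| 5/2 | (2, 2) | 18 | 3.6 | 3.14 |
| 5/2 | (4, 1) | none | 4 | 3.72 |

The second row has the kernel and dimensions of the large heat exchanger network in [1].

## 6. Conclusions

The flexibility test is polynomially easier than learning the constraints. When uncertain parameters dominate, its cost is set by the steepest policy that the constraints can force. The hard instances need only $d_2+1$ constraints, the number typically active in flexibility problems [3].

Outside cases (a) and (b) of Corollary 1, we have not determined the exact exponent. The results concern a new algorithm and Matérn smoothness, whereas [1] treats general kernels. They count queries only: the constants may be large, and we do not claim that Step 3 of Compare is cheap to compute.

## 7. Proofs

Throughout this section, write $p=d_1$ and $m=d_2$.

### 7.1. Proof of Lemma 1

We assign to each nearly feasible point a number $J$ that measures how thin the nearly feasible set is around it. Points with large $J$ lie in few cubes (Lemma 6). Parameters whose nearly feasible points all have small $J$ are cheap to serve (Lemma 7). Balancing the two costs gives $\ell_*$.

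**Lemma 2.** *Let $V\subset\mathbb R^k\times\mathbb R^{k'}$ be tame with diameter $O(r)$, and let $0<\rho\le r$.*

*(a) $\mathcal N(V,\rho)\lesssim1+\sum_\pi\rho^{-l}\operatorname{vol}_l(\pi V)$, where $\pi$ runs over projections onto $l\ge1$ coordinates. In particular, $\mathcal N(V,\rho)\lesssim(r/\rho)^{\dim V}$.*

*(b) $V$ is a union of $O((r/\rho)^k)$ sets $U$ with the following property. If $(u,v),(u',v')\in U$, then some $(u',v'')\in V$ lies within $\rho$ of $(u,v)$.*

*Proof.* Part (a) follows Davenport [17]. By (T1), each line meets a tame set in boundedly many intervals. Thickening by $\rho$ along one axis therefore adds at most $O(\rho)$ times the volume of the projection along that axis. Iterate over the axes and use $\mathcal N(V,\rho)\lesssim\rho^{-k-k'}\operatorname{vol}(V+[-\rho,\rho]^{k+k'})$.

For (b), rescale and apply (T3). Write the maps as $\Psi(a,b)$ with $a\in\mathbb R^k$. Divide the range of $a$ into boxes whose side is a small multiple of $\rho/r$. Let $U$ be the image of one box, with $b$ unrestricted. Given $\Psi(a,b)$ and $\Psi(a',b')$ in $U$, the required point is $\Psi(a',b)$. □

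**Setup.** Fix an integer $n>2s+2$, on which constants may depend, and put $K=8n^2$. For an $r$-cube $Q$, let $Q^*$ be the concentric cube of side $(4n+5)r$.

Extend $g$ boundedly to $H^s(\mathbb R^d)^q$, subtract $c$, and divide by a large constant. Then $g$ is 1-Lipschitz. By (1) and the bounded overlap of the $Q^*$, there are polynomial maps $P_Q$ and numbers $\tau_Q$ with

$$\sup_{Q^*}|g-P_Q|\le r\tau_Q,\qquad \operatorname{Lip}_{Q^*}(g-P_Q)\le\tau_Q,\qquad \sum_{r\text{-cubes }Q}\tau_Q^2\le r^{2\nu-2}.\tag{4}$$

Put $\phi=\max(0,g_1,\dots,g_q)$, $\epsilon=h^\nu$ and $G=h^{\nu-1}$. We must serve $\Theta_0=\{\theta:\min_z\phi(\theta,z)=0\}$ at level $O(\epsilon)$.

For an $r$-cube $Q$ with $r\ge h$ and a number $\tau\ge\max(\tau_Q,G)$, define the *lift*

$$\Gamma(x)=\big(x,\bar P(x)/\tau\big),\qquad x\in Q^*\cap\mathcal X,$$

where $\bar P$ is $P=P_Q$ with each coordinate clipped to $[-(K+3)\tau r,(K+3)\tau r]$. The lift is semialgebraic, and its image has diameter $O(r)$. It satisfies

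$$\phi(x)\le K\epsilon\ \text{ and }\ |\Gamma(x)-\Gamma(y)|\le\epsilon/\tau\quad\Longrightarrow\quad\phi(y)\le\phi(x)+2\epsilon.\tag{5}$$

To see this, note that $\epsilon\le\tau r$ and suppose $g_j(y)>0$. Then $P_j(y)>-\tau r$ and $P_j(x)\le(K+1)\tau r$. If $P_j(y)-P_j(x)$ exceeded $\epsilon$, so would the clipped difference, contrary to the hypothesis. The residual $g_j-P_j$ changes by at most $\tau|x-y|\le\epsilon$, which proves (5).

**Lemma 3.** *Let $Q$ be an $r$-cube with $r\ge h$ and $\tau_Q\le G$. Then $O((r/h)^p)$ $h$-cubes serve the projection of $Q\cap\{\phi\le K\epsilon\}$ to $\Theta$ at level $(K+2)\epsilon$.*

*Proof.* Take $\tau=G$, and apply Lemma 2(b) to $\Gamma(Q)$ with $k=p$ and $\rho=h$. From each $U$, select if possible a point $\Gamma(x_U)$ with $\phi(x_U)\le K\epsilon$. Keep the $h$-cubes within distance $h$ of $x_U$.

If $\phi(\theta,z)\le K\epsilon$ and $\Gamma(\theta,z)\in U$, then $x_U$ exists and some $\Gamma(\theta,z')$ is within $h=\epsilon/G$ of $\Gamma(x_U)$. Now apply (5). □

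**Thinness.** Let $A$ be the largest power of two with $A^n\le1/G$. We may assume $A\ge2$, since otherwise $h$ is bounded below. Put $w_k=\epsilon A^k$ for $0\le k\le n$, so that $2^{-n}h\le w_n\le h$. For $x\in\mathcal X$ and $1\le k\le n$, define

$$W_k(x)=\{y\in\mathcal X:|y-x|\le w_k,\ \phi(y)\le\phi(x)+2\epsilon\},\qquad b_k(x)=\mathcal N(W_k(x),w_{k-1}).$$

Set $\iota_k(x)=0$ if $W_k(x)$ contains every point of $\mathcal X$ within $w_k$ of $x$. Otherwise let $\iota_k(x)$ be $\max\{1,d-\log_Ab_k(x)\}$, rounded down to a multiple of $1/n$. Then

$$b_k(x)\gtrsim A^{d-\iota_k(x)-1/n},\qquad\text{and}\qquad b_k(x)\le A^{d-\iota_k(x)}\ \text{ if }\iota_k(x)>1.\tag{6}$$

The *profile* of $x_0\in\mathcal X$ is the sequence

$$i_k(x_0)=\max\{\iota_{k'}(x):k'\le k,\ |x-x_0|\le2h,\ \phi(x)\le K\epsilon\},\qquad 1\le k\le n,$$

where an empty maximum is $0$. Profiles are nondecreasing and take values in $\{0\}\cup[1,d]$. There are boundedly many of them. Put $J(x_0)=A^{\sum_ki_k(x_0)}$.

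**Lemma 4.** *Suppose $\phi(x_0)\le(K-2n)\epsilon$.*

*(a) The set of $y\in\mathcal X$ with $|y-x_0|\le2h$ and $\phi(y)\le\phi(x_0)+(2n+1)\epsilon$ has volume $\gtrsim h^d/(AJ(x_0))$.*

*(b) If $y\in\mathcal X$ and $|y-x_0|\le w_n/J(x_0)$, then $\phi(y)\le\phi(x_0)+2\epsilon$.*

*Proof.* (a) Build a tree with root $x_0$ at level $n$. The children of a node $x$ at level $k\ge1$ form a maximal $5w_{k-1}$-separated subset of $W_k(x)$. Every node is within $2h$ of $x_0$ and has $\phi\le\phi(x_0)+2n\epsilon\le K\epsilon$. By (6), there are $\gtrsim A^{nd-1}/J(x_0)$ leaves.

The ball of radius $w_0=\epsilon$ about a leaf lies within $2w_k$ of its ancestor at level $k$, so these balls are disjoint. Each meets $\mathcal X$ in volume at least $\epsilon^d$. These intersections lie in the required set because $\phi$ is 1-Lipschitz.

(b) Let $k$ be the number of zeros in the profile. Then $J(x_0)\ge A^{n-k}$, so $|y-x_0|\le w_k$. Use $\iota_k(x_0)=0$ if $k\ge1$, and the Lipschitz bound if $k=0$. □

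The next lemma transfers thinness from scales below $h$ to scales above it.

**Lemma 5.** *Let $E$ be the set of points with a given profile $(i_k)$. Let $1\le k<n$, and let $Q$ be an $r$-cube with $r\ge Ah$ and $\tau_Q\le A^{-k-1}$. Then $E$ meets $O(A^{d-i_k})$ of the $(r/A)$-cubes in $Q$.*

*Proof.* Assume $i_k\ge1$, since the claim is otherwise trivial. Each point of $E\cap Q$ is within $2h\le2r/A$ of a point $x$ with $\phi(x)\le K\epsilon$ and $\iota_{k'}(x)=i_k$ for some $k'\le k$. Fix $k'$, and let $S$ be the set of such $x$ within $2h$ of $Q$. It suffices to show $\mathcal N(S,r/A)\lesssim X$, where $X=A^{d-i_k}$. Put $\tau=A^{-k-1}\ge G$ and $w=w_{k'}\le\epsilon/(A\tau)$.

*Case $i_k=1$.* For $x\in S$, there are $y$ within $w$ of $x$ and an index $j$ with $g_j(y)>\phi(x)+2\epsilon$. Take a subsegment of $[x,y]$ on which $g_j$ passes from $\phi(x)$ to $\phi(x)+2\epsilon$ while staying between these values. At some point of it, $g_j$ has slope at least $2\epsilon/w\ge2A\tau$. By (4), that point lies in one of the sets

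$$S_{j,l}=\{x'\in Q^*:|P_j(x')|\le(K+3)\tau r,\ |\partial_lP_j(x')|\ge A\tau/d\}.$$

A line in direction $l$ meets $S_{j,l}$ in boundedly many intervals, each of length $O(r/A)$. Hence $\operatorname{vol}S_{j,l}\lesssim r^d/A$, and Lemma 2(a) gives $\mathcal N(S_{j,l},r/A)\lesssim A^{d-1}$. Since $w\le r/A$, the same bound holds for $S$.

*Case $i_k>1$.* Let $W'(x)=\{y:|\Gamma(y)-\Gamma(x)|\le w\}$. Let $S'$ consist of those $x\in Q^*\cap\mathcal X$ for which the $(w/A)$-neighborhood of $W'(x)$ has volume at most $X(4w/A)^d$. This set is tame by (T2). For $x\in S$, (5) gives $W'(x)\subset W_{k'}(x)$, so $S\subset S'$ by (6). For $x\in S'$, a packing argument gives $\mathcal N(W'(x),w/A)\lesssim X$.

Let $\pi$ be a projection onto $l$ coordinates. By (T1), there is a tame $S''\subset S'$ of dimension at most $l$ with $\pi S''=\pi S'$. By Lemma 2(a), $\Gamma(S'')$ is a union of $O((r/w)^l)$ pieces of diameter at most $w$. The preimage of each piece lies in $W'(x)$ for some $x\in S'$. Therefore

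$$\operatorname{vol}_l(\pi S')\lesssim(r/w)^l\,X\,(w/A)^l=X(r/A)^l.$$

Lemma 2(a) now gives $\mathcal N(S',r/A)\lesssim X$. □

To iterate Lemma 5, define for $0\le i\le d$

$$\lambda(i)=\frac{m-i}{s-1-i/2}=2-\frac{2s-2-m}{s-1-i/2},\qquad a=\lambda(0)-\lambda(1).$$

Since $2s-2>m$, the function $\lambda$ is decreasing and concave. Thus $a>0$ and

$$\lambda(i)\le\lambda(0)-ai\qquad\text{for }i\in\{0\}\cup[1,d].\tag{7}$$

Direct calculation gives $\bar\ell=(\nu-1)\lambda(0)=(1+a)\ell_*$.

**Lemma 6.** *Let $L\ge1$. The projection of $\{\phi\le K\epsilon,\ J\ge L\}$ to $\Theta$ is served at level $(K+2)\epsilon$ by $O(A^{C_0}h^{-p-\bar\ell}L^{-a})$ $h$-cubes, where $C_0$ does not depend on $n$.*

*Proof.* Fix a profile with $A^{\sum i_k}\ge L$, let $E$ be as in Lemma 5, and put $i_k=0$ for $k\le0$. Starting from $u_0=0$, define, for as long as $u_t\le n$,

$$j_t=i_{\lfloor u_t\rfloor-1},\qquad u_{t+1}=u_t+s-1-j_t/2,\qquad r_t=A^{-t},\qquad N_t=A^{2u_t}r_t^{2\nu-2}.$$

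Then $N_0=1$, $N_{t+1}=A^{d-j_t}N_t$, and $\nu-1\le u_{t+1}-u_t<s$. Let $t_*$ be the last index with $u_{t_*}\le n$. We have $t_*\le n/(\nu-1)$, $r_{t_*}\ge h$ and $u_{t_*}>n-s$.

We claim that $O(A^dN_t)$ $r_t$-cubes cover $E$ for each $t\le t_*$. Suppose this holds for some $t<t_*$. By (4), at most $N_t$ of these cubes have $\tau_Q>A^{-u_t}$. They contain at most $A^dN_t\le A^dN_{t+1}$ cubes of side $r_{t+1}$. Each remaining cube contributes $O(A^{d-j_t})$ such cubes, by Lemma 5 or trivially if $j_t=0$. The number of steps is bounded, so the claim follows.

Now split the covering $r_{t_*}$-cubes dyadically until $\tau_Q\le G$. By (4), this happens at side $h$ at the latest, and the number of splits is at most

$$\sum_{\text{dyadic }r\le r_{t_*}}r^{2\nu-2}G^{-2}\lesssim A^{2s}N_{t_*}.$$

Applying Lemma 3 to each final cube costs $O(A^{2s}N_{t_*}(r_{t_*}/h)^p)$ in total. By (7),

$$\log_A(N_{t_*}r_{t_*}^p)=\sum_{t<t_*}\lambda(j_t)(u_{t+1}-u_t)\le n\lambda(0)-a\sum_{t<t_*}j_t(u_{t+1}-u_t).$$

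For $u\in[u_t,u_{t+1})$, monotonicity gives $j_t\ge i_{\lfloor u-s-1\rfloor}$. Integrating over $[0,n-s]$ shows that the last sum is at least $\sum_ki_k-(2s+2)d$. Since $A^{n\lambda(0)}\le h^{-\bar\ell}$, the lemma holds with $C_0=2s+(2s+2)ad$. □

**Lemma 7.** *Suppose $d\ge2\nu m$ and $L\ge1$. Let $\Theta'$ be the set of $\theta\in\Theta_0$ such that $J(\theta,z)<L$ whenever $\phi(\theta,z)\le K\epsilon$. Then $O(AL\epsilon^{-m/n}h^{-p}\ln^2(1/h))$ $h$-cubes serve $\Theta'$ at level $O(\epsilon)$.*

*Proof.* Starting from $\mathcal X$, split every $r$-cube with $r\tau_Q>\epsilon$. By (4), the resulting partition $\mathcal P$ has sides $r_Q\ge h$, and it has $O(\min\{r^{-d},(r/h)^{2\nu}\})$ cubes of side $r$. The two bounds agree at $r=h^{\nu/s}$. Summing the geometric series on either side gives

$$\sum_{Q\in\mathcal P}(r_Q/h)^{p-1}\lesssim h^{-p}h^{1-(m+1)\nu/s}\le h^{-p}.\tag{8}$$

This is the only use of $d\ge2\nu m$.

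Let $\phi_Q$ be the maximum of $0$ and the coordinates of $P_Q$, so that $|\phi_Q-\phi|\le\epsilon$ on $Q^*$. For $1\le l\le n+1$, put

$$S_{Q,l}=\{x\in\mathcal X:\operatorname{dist}(x,Q)\le2lh,\ \phi_Q(x)\le(2n+3)l\epsilon\}.$$

Let $v_{Q,l}(\theta)$ be the volume of the fiber of $S_{Q,l}$ over $\theta\in\mathbb R^p$. The *walls* of $Q$ are the boundaries of the sets $\{v_{Q,l}\ge t\}$, where $t$ runs over the powers of two in $[\epsilon^mh^d,1]$. There are $O(\ln(1/h))$ walls. By (T1) and (T2), each is tame and has dimension at most $p-1$.

For an $h$-cell $C\subset\Theta$, call $Q$ *regular for $C$* if no wall of $Q$ meets the concentric dilate $5C$. For each $\theta\in\Theta'$, fix a zero $(\theta,z_\theta)$ of $\phi$, a cube $Q_\theta\in\mathcal P$ containing it, and an $h$-cell $C_\theta\ni\theta$.

*Case 1: $Q_\theta$ is not regular for $C_\theta$.* Then $\theta$ is within $3h$ of a wall $\Sigma$ of $Q=Q_\theta$. Fix $Q$ and $\Sigma$, and put $w=w_n/(2L)$. Let $V$ be the semialgebraic set of $(\theta',z)\in\mathbb R^p\times\mathcal Z$ within $h$ of $Q$ such that

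$$\phi_Q(\theta'',z)\le3\epsilon\qquad\text{for all }\theta''\in\Theta\text{ with }|\theta''-\theta'|\le w.$$

For each integer $0\le k\le3h/w$, the tame set $\Sigma_k=\{\operatorname{dist}(\cdot,\Sigma)=kw\}$ has empty interior. Choose a tame $V_k\subset V$ with exactly one point in each nonempty fiber of $V$ over $\Sigma_k$, and no other points. Then $\dim V_k\le p-1$. By Lemma 2(a), only $O((r_Q/h)^{p-1})$ $h$-cubes lie within $h$ of $V_k$. Keep them all.

Our $\theta$ is within $w$ of some $\theta'\in\Sigma_k$, and Lemma 4(b) gives $(\theta',z_\theta)\in V$. Hence $V_k$ contains a point $(\theta',z')$. Then $\phi(\theta,z')\le4\epsilon$, and $(\theta,z')$ lies in a kept cube. There are $O(L)$ values of $k$, so by (8) this case costs $O(Lh^{-p}\ln(1/h))$ cubes.

*Case 2: $Q_\theta$ is regular for $C=C_\theta$.* Fix $C$. Let $S_l$ be the union of the $S_{Q,l}$ over cubes regular for $C$, and let $v_l$ be its fiber volume. The Lipschitz bound near $z_\theta$ gives

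$$\epsilon^m\le v_1(\theta)\le\dots\le v_{n+1}(\theta)\le1.$$

Thus $v_{l+1}(\theta)\le\epsilon^{-m/n}v_l(\theta)$ for some $l\le n$. We treat together all $\theta$ with the same $C$ and $l$.

For regular $Q$ and $\theta'\in5C$, no threshold $t$ separates $v_{Q,l+1}(\theta')$ from $v_{Q,l+1}(\theta)$. Hence $v_{Q,l+1}(\theta')\le2v_{Q,l+1}(\theta)+2\epsilon^mh^d$. There are at most $h^{-d}$ cubes, and each point lies in $O(\ln(1/h))$ of the $Q^*$. Summing over $Q$ gives

$$v_{l+1}(\theta')\lesssim\ln(1/h)\,\epsilon^{-m/n}v_l(\theta).$$

Let $\mathcal D$ be the set of $h$-cells $D\subset\mathcal Z$ for which $C\times D$ contains a point of $S_l$ with $J<L$. For each such $D$, Lemma 4(a) shows that $S_{l+1}\cap(5C\times5D)$ has volume $\gtrsim h^d/(AL)$. Consequently,

$$\frac{h^d\,\#\mathcal D}{AL}\lesssim\int_{5C}v_{l+1}\lesssim h^p\ln(1/h)\,\epsilon^{-m/n}v_l(\theta).$$

Every point of $S_l$ over $\theta$ has $\phi\le K\epsilon$, and hence $J<L$. The fiber therefore meets at least $h^{-m}v_l(\theta)$ cells of $\mathcal D$. This is a fraction $\gtrsim\epsilon^{m/n}/(AL\ln(1/h))$ of $\mathcal D$.

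Take an $\epsilon$-net, of size $O(\epsilon^{-p})$, among the parameters under consideration. Draw $O(AL\epsilon^{-m/n}\ln^2(1/h))$ cells $D$ uniformly from $\mathcal D$. By a union bound, with positive probability they meet the fiber of $S_l$ over every net point. By the Lipschitz bound, the cubes $C\times D$ then serve all these parameters at level $O(\epsilon)$. Summing over $C$ and $l$ finishes the proof. □

*Proof of Lemma 1.* Lemma 6 with $L=1$ serves $\Theta_0$ with $O(h^{-p-\bar\ell-O(1/n)})$ cubes. If $d\ge2\nu m$, take $L=h^{-\ell_*}$, so that $h^{-\bar\ell}L^{-a}=L$. Lemmas 6 and 7 together then serve $\Theta_0$ with $O(h^{-p-\ell_*-O(1/n)})$ cubes. Choose $n$ large in terms of $\xi$ and undo the normalization. □

### 7.2. Proof of Theorem 1

*Proof.* By Assumption 2, the $k$th estimate has error above $\epsilon'$ with probability at most $\delta/(2k^2)$. We work on the event that no estimate does, which has probability at least $1-\delta$. Then $f$ is always a fit.

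Consider one call of Compare and a fit $g$. Call a probed $r$-cube *bad* if $\sup_Q|f-g|>\epsilon$. Since $|f-g|\le2\epsilon'$ on $X_Q$, inequality (2) shows that a bad cube has $|f-g|_{H^s(Q)}>2B(h/r)^\nu$. As $\|f-g\|_{H^s}\le2B$,

$$\text{fewer than }(r/h)^{2\nu}\text{ probed }r\text{-cubes are bad.}\tag{9}$$

In particular, no probed $h$-cube is bad.

*Correctness.* If Step 2 returns *high*, then by (9) one of the counted cells has no bad $r$-cube above it. Hence $\chi>c-\epsilon$. In Step 4, we have $|f-g'|\le\epsilon$ on the cubes of $\mathcal C$, so $\psi_f\le c+4\epsilon$ on every deleted cell. Thus *low* implies $\chi\le c+4\epsilon$.

*Progress.* Suppose $C\in\mathcal A$ is not counted in Step 2 and has no bad $r$-cube above it for $g$. For each $\theta\in C$, some $(\theta,z)$ in a cube of $\mathcal C$ has $\phi_g\le c+\epsilon$. At that point $\phi_f\le c+2\epsilon$ and $\phi_{g'}\le c+3\epsilon$, so $C$ is deleted. Therefore fewer than $2(r/h)^{2\nu}$ cells survive round $r$. If round $h$ passes Step 2, it has no counted cell and no bad cube, so the call returns *low*.

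*Cost.* In round $r$, Step 1 probes $O(r^{-m}\min\{r^{-p},(r/h)^{2\nu}\})$ cubes. On $[h,1]$, this expression is largest at $r=h$ or at $r=h^{2\nu/(2\nu+p)}$. Its values there are $h^{-m}$ and $h^{-2\nu d/(2\nu+p)}$.

For Step 3, apply Lemma 1 at a small constant multiple of $h$ and pass to ancestor cubes. This gives $\#\mathcal C\lesssim h^{-p-\ell-\xi}$. Since $h\asymp\epsilon^{1/\nu}$ and there are $O(1+\ln(1/h))$ rounds, a call makes $O(\epsilon^{-\kappa(\ell)-\xi})$ estimates.

Each call multiplies the length of the interval by $3/4$. The length falls below $\eta$ after $O(\ln(2/\eta))$ calls, all with $\epsilon\ge\eta/16$. Multiplying by the number of queries per estimate and renaming $\xi$ gives the bound. If $|\chi|\ge\eta$, the interval then excludes zero. □

### 7.3. Proof of Theorem 2

*Proof.* We use bump functions and a change of measure, as in [7].

Suppose $f$ and $f'$ agree outside a set $S$ and $|f-f'|\le2\eta$. Let $N_S$ count the queries in $S$. By coupling, the laws of the two runs are within $\mathbb E_fN_S$ in total variation. For $R>0$, the chain rule and Pinsker's inequality also give the bound $(\eta/R)\sqrt{q\,\mathbb E_fN_S}$. So there is $n_0\asymp1+R^2\eta^{-2}$ such that

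$$\mathbb E_fN_S\le n_0\quad\Longrightarrow\quad\text{the total variation distance is at most }1/8.\tag{10}$$

In any dimension, let $\omega$ be a smooth function with values in $[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge6/5$. If $\rho\le1$ and $|\partial^\alpha u|\lesssim M\rho^{-|\alpha|}$ for all derivatives of order $|\alpha|\le\lceil s\rceil$, interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives

$$\|u\|_{H^s(\mathcal X)}\lesssim M\rho^{-s}\operatorname{vol}(\mathcal X\cap\operatorname{supp}u)^{1/2}.\tag{11}$$

Take $h$ to be a large constant multiple of $\eta^{1/\nu}$. Then the bump $\beta_{x_0}(x)=2\eta\,\omega((x-x_0)/h)$, placed in all $q$ coordinates, has norm at most $B/2$. Bumps at $3h$-separated points have disjoint supports.

**First term.** Let every $f_j$ equal $\eta-(2\eta/h)\sum_i\theta_i$. This map has $\chi=\eta$, and its norm tends to zero with $\eta$. Subtracting $\beta_{(0,z)}$, for any $z$, makes $\chi\le-\eta$. There are $\gtrsim h^{-m}$ disjoint choices, so (10) gives $\mathbb E_fT\gtrsim n_0h^{-m}$.

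**Second term.** Divide $\Theta$ and $\mathcal Z$ into boxes $C$ and $D$ of side $1/b$, with centers $\theta_C$ and $z_D$. Choose $D(C)$ uniformly and independently for each $C$, and let every $f_j$ equal

$$\eta-2\eta\sum_C\omega\big(2b(\theta-\theta_C)\big)\,\omega\big(3b(z-z_{D(C)})\big).$$

This map has $\chi\le-\eta$, and deleting any one summand makes $\chi=\eta$. By (11), all these maps have norm $O(\eta b^{\nu+p/2})$. They therefore lie in $\mathcal F$ for a suitable integer $b\asymp\eta^{-2/(2\nu+p)}$.

Fix $C$ and all choices other than $D(C)$. Let $N_C$ count the queries with $|\theta-\theta_C|<0.6/b$. Abort the algorithm just before $N_C$ exceeds $n_0b^m/8$.

With the summand for $C$ deleted, the aborted algorithm declares a pass with probability at most $1/4$. At least $7/8$ of the $b^m$ possible supports of that summand receive at most $n_0$ queries in expectation. By (10), inserting the summand at such a position raises the probability of a pass to at most $3/8$. The original algorithm passes with probability at least $3/4$, so it has $N_C>n_0b^m/8$ with probability at least $3/8$.

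Average over the choices and sum over $C$. Each query is counted at most $2^p$ times, so some instance needs $\gtrsim n_0b^d$ queries in expectation.

**Third term.** Let $q>m$. If $m\ge s-\frac12$, then $p+\ell_*<p+2(\nu-1)<m$ and the first term suffices. So assume $m<s-\frac12$ and $\xi<1$. We build a flexible system whose feasible controls lie near a steep staircase.

*Parameters.* Put $G=2m\eta/h\asymp h^{\nu-1}$, $\mu=s(s-\frac32)-\frac{m-1}2$, and

$$\alpha_1=(1-\xi)\frac{s-\frac12-m}{\mu},\qquad\alpha_2=(1-\xi)\frac{s-\frac12}{\mu}.$$

Then $0<\alpha_1<\alpha_2$, and

$$s\alpha_1+(m-1)\alpha_2=\tfrac12\alpha_1+(s-\tfrac32)\alpha_2=1-\xi,\qquad\alpha_1+(m-1)\alpha_2=\frac{(1-\xi)\ell_*}{\nu-1}.\tag{12}$$

Also $(\nu-1)\alpha_2<1$, because $\mu/(s-\frac12)=s-1-\frac m{2s-1}>\nu-1$.

For a constant integer $b$, define

$$b_0=\lceil G^{-\alpha_1}\rceil,\qquad\rho_k=(3b_0)^{-1}(3b)^{-k},\qquad N_k=b_0^{m+1}b^{mk}.$$

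Let $n$ be the last index with $\rho_n\ge G^{\alpha_2}$. Choose $b$ so large that $3^n\le G^{-\xi\alpha_1}$. For small $\eta$, we have $\rho_n\ge10h$ and

$$1\le\rho_kN_k=3^{-m(k+1)}b_0\rho_k^{1-m}\qquad(0\le k\le n).\tag{13}$$

Put $L=\rho_nN_n$. By (12) and (13), $L\gtrsim h^{-\ell_*+O(\xi)}$.

*The staircase.* Let $\mathcal I_k$ be the partition of $[0,1]$ into $N_k$ equal intervals. Write $c_I$ for the midpoint of $I$, and $\hat I$ for its parent. Assign a point $z_I\in\mathcal Z$ to each interval as follows.

- The intervals of $\mathcal I_0$, from left to right, cycle through the centers of the $b_0^m$ boxes of side $1/b_0$ in $\mathcal Z$.
- For $I\in\mathcal I_k$, divide the box of side $\rho_k$ centered at $z_I$ into $b^m$ equal boxes. Assign their centers to the $b^m$ children of $I$.

Write $y=(\theta_1,z)$ and $y_I=(c_I,z_I)$. For $I\in\mathcal I_k$, put $\omega_I(y)=\omega((y-y_I)/\rho_k)$. The points at level $0$ are $3\rho_0$-separated, and siblings at level $k$ are $3\rho_k$-separated. By (13), $\omega_{\hat I}=1$ on the support of $\omega_I$. Hence the supports at each level are disjoint.

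With $e_1$ the first unit vector of $\mathbb R^m$, define

$$F=GL\Big[\sum_{I\in\mathcal I_0}(\theta_1-c_I)\omega_I+\sum_{k=1}^n\sum_{I\in\mathcal I_k}(c_{\hat I}-c_I)\omega_I\Big]e_1-G\sum_{I\in\mathcal I_n}(z-z_I)\omega_I,$$

$$W=\sum_{I\in\mathcal I_n}\omega\big(2(y-y_I)/\rho_n\big).$$

If $I\in\mathcal I_n$ and $|y-y_I|\le\rho_n$, the bracket telescopes, and

$$F=G\big(\zeta_I(\theta_1)-z\big),\qquad\text{where }\zeta_I(\theta_1)=z_I+L(\theta_1-c_I)e_1.\tag{14}$$

Set $f_j=F_j+\eta-2\eta W$ for $j\le m$, and $f_j=-\sum_iF_i+\eta-2\eta W$ for $j>m$. The numbers $F_1,\dots,F_m,-\sum_iF_i$ sum to zero, so

$$\phi_f\ge\eta-2\eta W+|F|/m\ge-\eta.\tag{15}$$

*The norm.* By (11)–(13), the level-0 sum in $F$ contributes

$$O(GL\rho_0^{1-s})=O(Gb_0^s\rho_n^{1-m})=O(G^\xi).$$

At level $k\ge1$, the support has volume $O(b_0\rho_k)$ and the amplitude is $O(GL/N_k)$. This level contributes $O(GLN_k^{-1}\rho_k^{1/2-s}b_0^{1/2})$. Consecutive bounds have ratio $b^{-m}(3b)^{s-1/2}\ge3$, so their sum is

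$$O(G\rho_n^{3/2-s}b_0^{1/2})=O(G^\xi).$$

The same bound holds for the last sum in $F$, and for $\eta W$ because $\eta\le G\rho_n$. Thus $\|f\|_{H^s}\le B/2$ for small $\eta$.

*Feasibility.* Let $\theta_1\in I\in\mathcal I_n$ and $z=\zeta_I(\theta_1)$. Then $|y-y_I|\le\rho_n/2$, so $F=0$ and $W=1$. Hence $\chi=-\eta$.

*Isolation.* Let $\theta_1$ lie in the middle half of $I\in\mathcal I_n$, and suppose $\phi_f(\theta,z)<\eta$. By (15), $W>0$ and $|F|<Gh$. By (14), some $I'\in\mathcal I_n$ has $|z-z_{I'}|<0.6\rho_n$ and $|z-\zeta_{I'}(\theta_1)|<h\le0.1\rho_n$. It follows that $|\theta_1-c_{I'}|<0.7/N_n$, which forces $I'=I$.

So every such $z$ is within $h$ of $\zeta_I(\theta_1)$. Adding $\beta_{x_0}$ with $x_0=(\theta,\zeta_I(\theta_1))$ therefore gives a member of $\mathcal F$ with $\chi\ge\eta$.

*Counting.* Over the middle half of $I$, the first coordinate of $\zeta_I$ sweeps a length $\rho_n/2$. The coordinates $\theta_2,\dots,\theta_p$ are free, and pieces for different $I$ are more than $\rho_n$ apart. We can therefore choose $\gtrsim N_n(\rho_n/h)h^{1-p}=Lh^{-p}$ points $x_0$ that are $3h$-separated. By (10),

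$$\mathbb E_fT\gtrsim n_0Lh^{-p}\gtrsim n_0\,\eta^{-(p+\ell_*)/\nu+O(\xi)}.$$

Renaming $\xi$ completes the proof. □

### 7.4. Proof of Corollary 1

*Proof.* For upper bounds on $T^*$, run CoverFlex with $\delta=1/4$ and stop at the budget of Theorem 1.

In case (a), $\ell=\ell_*$ and $p>m$, so $2\nu m\le d\le p^2$. Hence the first two entries of (3) are at most $p/\nu$, and Theorem 2 matches the upper bound.

In case (b), the two conditions are equivalent to $(p+\bar\ell)/\nu\le2d/(2\nu+p)$ and $p+\bar\ell\le m$, respectively. The third entry of (3) can then be omitted, and the last sentence of Theorem 2 applies.

For (c), $\ell_*\ge m(\nu-1)/s$ gives

$$\kappa(\bar\ell)-\kappa(\ell_*)\le\frac{m(\nu-1)}{\nu s(s-1)}\le\frac m{s^2}.\qquad\square$$
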